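# The Evaluation Game on the Circle: A Short Proof of the Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is fine-tuned on its auditor's queries can pass later tests without having been repaired. Wang, Garcia Bourrée, Kermarrec and Corruble model this effect by a game between an evaluator and a trainer. Their main theorem is a phase diagram for the game on the circle, giving the number of rounds the trainer needs under three augmentation budgets. We give a short, self-contained proof of the whole diagram, with every explicit bound matched or improved. One pair of inequalities gives all the lower bounds on orbit covering. Two simple strategies replace the most laborious constructions: the trainer either grows an interval backwards or builds an arbitrary minimal subcover. The same proof determines the single-augmentation covering time, up to a constant factor, in the intermediate regime that was left open.

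## 1 Introduction

Safety audits of large language models take place over many rounds, and the developer can train on whatever the auditor has already sent. The useful life of a family of test prompts therefore depends on how quickly such local patches can cover it.

Wang et al. [1] make this question precise in the *Evaluation Game*. They analyze the case in which the evaluator and the trainer act on a circle by translation groups of orders $p$ and $q$, and each training point protects a ball of radius $\varepsilon$. Their result is a phase diagram [1, Table 1], together with two formulas valid for every $\varepsilon$. The proof largely proceeds cell by cell, through thirteen lemmas, six theorems and seven corollaries. We know of no other proof.

Much of that argument tracks the trainer's progress inside each coset of the subgroup common to the two players. We show that this bookkeeping is unnecessary. This note contributes three things.

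1) **Bounds that do not depend on the regime.** We bound each covering time once, for all $\varepsilon$ (Theorem 4.1). The saturation row of the diagram and all its lower bounds follow by substitution. Coprime $p$ and $q$ need no separate treatment.

2) **An interval in place of a schedule.** For small $\varepsilon$, a trainer who adds one point per round plays optimally by extending an interval backwards while the evaluator extends it forwards.

3) **A minimal subcover in place of a constructed one.** Every inclusion-minimal cover of the evaluator's orbit is small enough. This removes a case analysis, lowers a constant from $10$ to $4$, and also applies in the intermediate regime.

Appendix A contains the complete proof, which relies on no result of [1].

## 2 Background and related work

**Dynamic evaluation.** Shirali, Abebe and Hardt [2] study benchmarks in which data collection alternates with model fitting. Chen, Dobriban and Lee [3] describe data augmentation by group actions. The game of Wang et al. [1] combines these themes and is the closest work to ours.

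**Ideas kept from the original proof.** The shift set, the description of the reachable data, and the arguments for first neutralization and full augmentation come from [1]. We only merge and shorten them. Counting the trainer's points, counting orbit points in an arc, and shifting by powers of two also appear there.

**Covering and broadcasting.** A minimal cover by intervals contains no point three times. This is a classical observation, usually associated with Radó [4], and we reprove it where it is needed. Doubling a set in each round is a standard broadcasting scheme; see Dinneen, Faber and Fellows [5] for a version on Cayley graphs. The shift set consists of return times of a rotation to an arc, whose gaps are described by Slater [6]. We do not need that description.

What is new here is the backward strategy, the use of minimal subcovers in this game, and the derivation of the diagram from bounds common to all regimes.

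## 3 Framework: the circle game

### 3.1 Game description

Fix integers $p,q\ge1$ and a real $\varepsilon>0$. In the circle $\mathbb R/\mathbb Z$, put
$$x_m=m/p\quad(m\in\mathbb Z),\qquad \Omega=\langle 1/p\rangle,\qquad H=\langle 1/q\rangle .$$
Here $\Omega$ is the evaluator's orbit and $H$ is the trainer's group. Write $B(z,\varepsilon)$ for the open ball in the circle metric. A set $A$ *covers* a point if that point lies in $B(a,\varepsilon)$ for some $a\in A$. It covers a set if it covers each of its points.

The trainer's dataset starts as $D_0=\emptyset$. In round $n=0,1,\dots$ the evaluator sends $x_n$. The trainer then holds the *pool* $P_n=D_n\cup\{x_n\}$ and updates according to one of three budgets.

**Single.** $D_{n+1}=P_n\cup\{c+h\}$, for a chosen $c\in P_n$ and $h\in H$.

**Batch.** $D_{n+1}=P_n\cup(C+h)$, for a chosen $C\subseteq P_n$ and $h\in H$.

**Full.** $D_{n+1}=P_n+H$.

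Under the first two budgets, the trainer can *wait* by choosing $h=0$.

### 3.2 Neutralization and covering times

The queries are fixed in advance, so optimal play is a minimization over the trainer's choices. For each budget $\bullet$:

- $N_{\mathrm o}^\bullet$ is the least $n$ such that, in some play, $D_n$ covers $x_n$.
- $N_{\mathrm{orbit}}^\bullet$ is the least $n$ such that, in some play, $D_n$ covers $\Omega$.

## 4 Theoretical analysis on the circle

**Set up.** Put
$$g=\gcd(p,q),\quad s=\frac pg,\quad L=\frac{pq}{g},\quad \varepsilon^\star=\frac1L,\quad \varepsilon_{\mathrm{sat}}=\frac{\lfloor s/2\rfloor}{L}.$$
The *shift set* and the *packing factor* are
$$S=\{m\in\mathbb Z: H\text{ covers }x_m\},\qquad Q=\max_{z\in\Omega+H}|\Omega\cap B(z,\varepsilon)|.$$
The set $S$ contains $0$ and has period $p$. Let $s^\star$ be its least positive element, and let $\Gamma$ be the largest difference between consecutive elements. These are the quantities of [1], with $S$ lifted from $\mathbb Z/p\mathbb Z$ to $\mathbb Z$. Finally, write $\lambda(m)=\max\{1,\lceil\log_2m\rceil\}$.

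**Example.** Take $p=9$, $q=6$ and $\varepsilon\le 1/18$, so that $s=3$. Since $1/3\in H$, the trainer can change the index of a stored point by any multiple of $3$. The backward strategy under the single budget runs as follows.

| Round, and index of the query | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Index added by the trainer | $-3$ | $-2$ | $-1$ | $-4$ | $-5$ |

After three rounds the stored indices form the interval from $-3$ to $2$. It then grows at both ends, and contains every residue modulo $9$ after $5=\lceil 9/2\rceil$ rounds.

**Theorem 4.1 (Phase diagram).** *Let $p,q\ge1$ and $\varepsilon>0$.*

*(i) We have $N_{\mathrm o}^\bullet=s^\star$ for all three budgets, and $N_{\mathrm{orbit}}^{\mathrm{full}}=\Gamma$. Moreover,*
$$\max\{\Gamma,\ \log_2(p/Q+2)-1\}\ \le\ N_{\mathrm{orbit}}^{\mathrm{batch}}\ \le\ \Gamma-1+\lambda(q),\tag{1}$$
$$\max\{\Gamma,\ \lceil p/(2Q)\rceil\}\ \le\ N_{\mathrm{orbit}}^{\mathrm{single}}\ \le\ \Gamma-1+4p/Q.\tag{2}$$

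*(ii) If $\varepsilon>\varepsilon_{\mathrm{sat}}$, then $s^\star=\Gamma=1$.*

*(iii) If $\varepsilon\le\varepsilon^\star$, then $s^\star=\Gamma=s$ and $Q=1$, and*
$$N_{\mathrm{orbit}}^{\mathrm{batch}}\le s-1+\lambda(g),\qquad N_{\mathrm{orbit}}^{\mathrm{single}}=\max\{s,\lceil p/2\rceil\}.\tag{3}$$

**Phase-diagram table.** Substitution gives the table of [1].

| Regime | Condition | $N_{\mathrm o}$ | $N^{\mathrm{single}}_{\mathrm{orbit}}$ | $N^{\mathrm{batch}}_{\mathrm{orbit}}$ | $N^{\mathrm{full}}_{\mathrm{orbit}}$ |
|---|---|---|---|---|---|
| Sub-critical, $g=1$ | $\varepsilon\le\varepsilon^\star$ | $p$ | $p$ | $p$ | $p$ |
| Sub-critical, $g\ge2$ | $\varepsilon\le\varepsilon^\star$ | $p/g$ | $\lceil p/2\rceil$ | $\Theta(p/g+\log g)$ | $p/g$ |
| Saturation | $\varepsilon>\varepsilon_{\mathrm{sat}}$, $q\le p$ | $1$ | $\Theta(p/Q)$ | $O(\log p)$ | $1$ |

In the first row, $s=p$ and $\lambda(g)=1$. In the second, $s\le p/2$. By (1), the batch time $N$ in that row satisfies $N\ge s$ and $2N\ge N+1\ge\log_2g$. With (3), this gives
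$$\tfrac13(s+\log_2g)\le N\le s+\log_2g.$$
The third row is part (i) with $s^\star=\Gamma=1$.

The theorem also contains the finer statements behind the table. The two equalities in (i) are [1, Theorems A.11 and A.14]. The explicit upper bounds in [1] are $s+\lceil\log_2g\rceil$ for sub-critical batch, $\lambda(q)$ for saturated batch, and $10p/Q$ for saturated single. Each follows from (1)–(3), as does the lower bound $\lceil p/(2Q)\rceil$.

**Comparison of the proofs.** The numbers in the middle column refer to Appendix A of [1].

| Step | Original proof | This proof |
|---|---|---|
| Thresholds | A modular distance formula, Bézout's identity and two residue computations (A.2, A.3, A.9, A.10) | $H$ is every $s$-th point of $\Omega+H$ |
| Sub-critical lower bounds | Trace each covered point to the coset of its seed, and bound growth within a coset (A.7, A.8, A.19) | Special cases of (1) and (2) |
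| Single, sub-critical | Count arrivals and missing points per coset, schedule by prefix sums, and check that seeds arrive in time (A.6, A.25) | Grow one interval |
| Single, saturation | Construct a subgrid, with cases on $Q$ and on $\varepsilon q$ (A.27) | Take any minimal subcover |
| Coprime orders | Three further corollaries (A.15, A.21, A.24) | No separate argument |

**Conclusion.** The trainer must wait $\Gamma$ rounds for the necessary queries and must produce about $p/Q$ points. Under the single budget these are the only obstacles, up to a constant factor. Indeed, (2) gives
$$N_{\mathrm{orbit}}^{\mathrm{single}}=\Theta(\Gamma+p/Q)$$
with absolute constants for every $\varepsilon$, including $\varepsilon^\star<\varepsilon\le\varepsilon_{\mathrm{sat}}$.

## 5 Limitations

As in [1], the evaluator follows a fixed cyclic walk. The minimal-subcover argument uses the fact that the circle is one-dimensional. The two sides of (1) need not have the same order, so we do not claim a sharp batch bound in the intermediate regime. The experiments in [1] are independent of the theorem and are not revisited.

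## 6 Conclusion

The phase diagram follows from a description of the reachable points, a count, and three short covering strategies: doubling, building a minimal subcover, and growing an interval backwards. The last of these relies on knowing the order of the queries. It would be interesting to know how much an evaluator gains by hiding that order.

## A Theory appendix: proof of Theorem 4.1

### A.1 Preliminaries

**Lemma A.1 (Thresholds).** *We have $S=\mathbb Z$ if and only if $\varepsilon>\varepsilon_{\mathrm{sat}}$. If $\varepsilon\le\varepsilon^\star$, then $S=s\mathbb Z$ and $Q=1$.*

*Proof.* The group $\Omega+H$ lies in $\langle1/L\rangle$, and its order is divisible by both $p$ and $q$. It is therefore the whole grid $\langle1/L\rangle$, of spacing $\varepsilon^\star$. Since $L/q=s$, the subgroup $H$ consists of every $s$-th grid point. The largest distance from a grid point to $H$ is thus $\lfloor s/2\rfloor/L$. It is attained on $\Omega$, because adding an element of $H$ does not change the distance to $H$. This proves the first claim.

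If $\varepsilon\le1/L$, a grid point covers no other grid point. Hence $Q=1$, and
$$m\in S\iff x_m\in H\iff p\mid mq\iff s\mid m.\qquad\square$$

This gives the values of $s^\star$, $\Gamma$ and $Q$ in (ii) and (iii). Now put
$$K_n=\{x_0,\dots,x_{n-1}\},\qquad R_n=K_n+H.$$

**Lemma A.2 (Reachable points).** *In every play $D_n\subseteq R_n$, with equality under the full budget. The set $R_n$ covers $x_\ell$ if and only if $S$ meets $\{\ell-n+1,\dots,\ell\}$.*

*Proof.* Every update satisfies $D_{n+1}\subseteq P_n+H$, with equality under the full budget, so the first claim follows by induction. For the second, $x_k+H$ covers $x_\ell$ exactly when $\ell-k\in S$. $\square$

### A.2 First neutralization

Under any budget, a prescribed point $x_k+h$ of $R_n$ can be put into $D_n$, by shifting the query in round $k$. So some play covers $x_n$ at round $n$ if and only if $R_n$ covers $x_n$. By Lemma A.2, this means that $S$ meets $\{1,\dots,n\}$. Hence $N_{\mathrm o}^\bullet=s^\star$.

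### A.3 Covering under the full budget

By Lemma A.2, $R_n$ covers $\Omega$ if and only if $S$ meets every run of $n$ consecutive integers, that is, if and only if $n\ge\Gamma$. Hence $N_{\mathrm{orbit}}^{\mathrm{full}}=\Gamma$.

Under every budget $D_n\subseteq R_n$, and each point of $R_n$ covers at most $Q$ orbit points. Therefore
$$D_n\text{ covers }\Omega\quad\Longrightarrow\quad n\ge\Gamma\ \text{ and }\ |D_n|\ge p/Q.\tag{4}$$

### A.4 Covering under the batch budget

**Lower bound.** From $|D_{n+1}|\le2(|D_n|+1)$ we get $|D_n|\le2^{n+1}-2$. With (4), this is the lower bound in (1).

**Upper bounds.** Fix $a\in H$. The trainer waits for $\Gamma-1$ rounds, so that the next pool is $K_\Gamma$. It then shifts its entire pool by $a,2a,4a,\dots$ in successive rounds. By induction on $t\ge1$,
$$D_{\Gamma-1+t}\supseteq K_\Gamma+\{0,a,\dots,(2^t-1)a\}.$$
For $a=1/q$ and $t=\lambda(q)$, the right side is $R_\Gamma$, which covers $\Omega$. This completes (1).

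If $\varepsilon\le\varepsilon^\star$, then $\Gamma=s$. Take $a=x_s=1/g\in H$ and $t=\lambda(g)$. The right side is then $K_s+\langle x_s\rangle=\Omega$, which gives the batch bound in (3).

### A.5 Covering under the single budget

**Lower bound.** Here $|D_n|\le2n$. With (4), this is the lower bound in (2).

**Upper bound by a minimal subcover.** Let $A\subseteq R_\Gamma$ be an inclusion-minimal set covering $\Omega$. The trainer waits for $\Gamma-1$ rounds and then adds the points of $A$ one per round, each being an $H$-translate of a point of $K_\Gamma$. To complete (2), it suffices to show that $|A|\le4p/Q$.

If $\varepsilon>1/2$, then $|A|=1$ and $Q=p$. Otherwise the balls centered on $A$ are open arcs of length $2\varepsilon$, with two properties.

- *Each contains at least $Q/2$ orbit points.* Any open arc of this length contains $\lceil2\varepsilon p\rceil$ or $\lceil2\varepsilon p\rceil-1$ orbit points, hence at least $Q-1$. By minimality, each of our arcs also contains at least one. Finally, $\max\{1,Q-1\}\ge Q/2$.
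- *No point lies in three of them.* Among three equal arcs through a common point, the middle one lies in the union of the other two and could be discarded.

Counting incidences between arcs and orbit points gives $|A|\,Q/2\le2p$, as required.

**Exact sub-critical value by a backward interval.** Let $\varepsilon\le\varepsilon^\star$, and recall that $x_s\in H$. In each round $n<s$, the trainer adds $x_{n-s}=x_n-x_s$. This gives $D_s=\{x_{-s},\dots,x_{s-1}\}$. Since $K_s+\langle x_s\rangle=\Omega$, any orbit point can be added from then on. In each round $n\ge s$, the trainer adds $x_{-n-1}$. Thus
$$D_n=\{x_{-n},\dots,x_{n-1}\}\qquad\text{for all }n\ge s,$$
and this set is $\Omega$ as soon as $2n\ge p$. Hence $N_{\mathrm{orbit}}^{\mathrm{single}}\le\max\{s,\lceil p/2\rceil\}$. This equals the lower bound in (2), because $\Gamma=s$ and $Q=1$. The proof of Theorem 4.1 is complete. $\blacksquare$

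### A.6 Separation of the budgets at $p=q$

For $p=q\ge3$ and $\varepsilon\le\varepsilon^\star$, we have $s=1$ and $g=p$. The second row of the table gives covering times $1$, $\Theta(\log p)$ and $\lceil p/2\rceil$ under the full, batch and single budgets respectively. This recovers the three-tier separation of [1, Theorem A.30].
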